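# Beyond the Convexity Bounds at Higher Nishimori Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the higher Nishimori critical point of a 2D Ising or Potts model under Gaussian bond measurements, the second moment of the conditioned spin correlation function is known exactly. The exponents $X_q$ of the other moments have been controlled only by convexity, which gives $X_q\le qX_2/2$ for $q>2$. For the three- and four-state Potts models we improve this linear bound to $X_q\le C\log^2q$. We also prove that $X_q\ne qX_2/2$ for every $q>0$ other than $2$, and that the dual spin exponents obey $\eta_q\le-cq(q-2)$ for $q\ge2$. These results assume that the energy exponent of the *unmeasured* model is below one, uniformly in scale; its values $4/5$ and $1/2$ have recently been derived. For the Ising model, which is the marginal case, we prove without assumptions that every normalized moment of order $q\neq2$ diverges or vanishes at least as a power of $\log r$, where $r$ is the distance. Pure power laws, if they hold there, must therefore have a multifractal spectrum. Finally, for binary measurements on the critical square-lattice Ising model we prove $\gamma_c\ge1/\sqrt3\approx0.577$, against the numerical value $0.598(2)$.

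## I. Introduction

Conditioning a Gibbs state on noisy measurements produces a disordered magnet with correlated, frustrated couplings. The same problem describes weak measurements of deformed toric codes. Its phase diagram contains a learning transition at the critical temperature [1,2].

Patil, Pütz, Trebst, Zhu and Ludwig [3] identified this transition with a *higher Nishimori critical point*, as did Wiese, Das and Nahum [4]. The construction was later extended to Potts models [5]. Let $f$ be the conditioned correlation of two spins at distance $r$, and let a bar denote the measurement average. At these points $\overline{|f|^2}$ equals the unmeasured correlation $G$.

Write $\overline{|f|^q}\approx r^{-2X_q}$, and $\overline{\mu^q}\approx r^{-2\eta_q}$ for the dual spin correlation $\mu$. Ref. [3] uses Jensen's inequality to obtain

$$
X_q\le \tfrac q2X_2\quad(q>2),\qquad X_q\ge \tfrac q2X_2\quad(0<q<2),\qquad \eta_q\le0\quad(q>2).\tag{1}
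$$

Our $X_q$ refers to absolute values and is called $\tilde X_q$ there. Simulations and an expansion about six dimensions indicate that $X_q$ is nonlinear [4]. To our knowledge there has been no proof of this, and no sublinear bound at large $q$.

Here we show how much room Eq. (1) leaves. The exact solution survives if we condition on the *moduli* of the random couplings, and the result is a ferromagnet. A small increase of the moduli orders it. When the energy exponent is below one, this costs only a constant factor in probability per correlation area.

The comparison of energy fluctuations with disorder goes back to Harris and to Chayes, Chayes, Fisher and Spencer [6]. The closest analogue of our conclusions is Ludwig's perturbative analysis of random ferromagnets [7], which finds multifractality for Potts spins and logarithms for Ising spins.

### Summary of results

Theorems 1 and 2 concern the $Q$-state model on the square lattice with Gaussian measurements at $\beta=\Delta=\beta_c$. The constants are positive and independent of the volume.

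#### Potts models

Hypothesis (H), stated in Sec. II, says that the energy exponent of the unmeasured model is below one at all scales.

**Theorem 1.** *Let $Q\in\{3,4\}$ and assume* (H).

*(a) For $q\ge4$ and $r\ge2$,*
$$\overline{|f|^q}\ \ge\ e^{-Cq\log q}\;r^{-C\log^2q}.$$

*(b) For $r\ge r_0$,*
$$
\frac{\overline{|f|^q}}{G^{q/2}}\ge r^{c(q-2)}\quad(q\ge2),\qquad
\frac{\overline{|f|^q}}{G^{q/2}}\le r^{-c\min(q,\,2-q)}\quad(0<q\le2).
$$

*(c) For $q\ge2$ and $r\ge2$, $\ \overline{\mu^q}\ge c_q\,r^{\,cq(q-2)}$.*

Thus every inequality in Eq. (1) is strict. At large $q$ the first and last have the wrong order of growth. We do not assume that the exponents exist: the bounds apply to all their limit points.

#### The Ising model

**Theorem 2.** *Let $Q=2$, so that $G\asymp r^{-1/4}$.*

*(a) For $q\ge4$ and $r\ge2$, $\ \overline{|f|^q}\ge\exp(-Cq\log q-C\log^2q\,\log^5r)$.*

*(b) For $r\ge r_0$,*
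$$
\frac{\overline{|f|^q}}{G^{q/2}}\ge(\log r)^{c(q-2)}\quad(q\ge2),\qquad
\frac{\overline{|f|^q}}{G^{q/2}}\le(\log r)^{-c\min(q,\,2-q)}\quad(0<q\le2).
$$

Suppose the moments are pure power laws up to constants. Then part (b) sharpens the bounds of Ref. [3] to $X_{2k}<k/8$ for $k\ge2$ and $X_1>1/16$. Without that supposition we do not prove a gap in the Ising exponents. Part (a) beats the convexity bound $r^{-q/8}$ for large $r$ when $\log^5r\le q\le r^c$.

#### Binary measurements

The simulations of Refs. [1,3] use binary outcomes, with $P(m_{ij}|\sigma)=(1+\gamma m_{ij}\sigma_i\sigma_j)/2$. The exact identity fails for this protocol, but half of it survives.

**Theorem 3.** *Consider the Ising ferromagnet on any finite graph, and put $t=\tanh\beta$. If $\gamma^2\le t/(1+t-t^2)$, then every product of spins $\sigma_A$ satisfies*
$$\overline{\langle\sigma_A\rangle_{\vec m}^2}\le\langle\sigma_A\rangle .$$
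*For larger $\gamma$ this fails on a single bond.*

At the square-lattice critical point $t=\sqrt2-1$, and the condition reads $\gamma\le1/\sqrt3$. There is no Edwards–Anderson order in this range. The numerical threshold is $0.598(2)$ [1].

Section II fixes the model and lists the results we quote. Section III derives the ferromagnetic representation. Section IV proves Theorems 1 and 2, with two estimates deferred to the appendices. Section V proves Theorem 3.

## II. The Setup

### A. Gaussian measurements

Spins take values in an abelian group $\Gamma$ of order $Q\in\{2,3,4\}$. Write $\Lambda_\ell(x)=x+[-\ell,\ell]^2$, and fix sites $x,y$ at sup-distance $r$. The system is any finite box containing $\Lambda_{4r}(x)$, with free boundary conditions. Boxes are centered at $x$ unless stated otherwise.

For an oriented bond $e=(u,v)$ put $\sigma_e=\sigma_v-\sigma_u$. The prior has weight $\exp(Q\beta\sum_e\mathbf 1\{\sigma_e=0\})$. For each bond and each $k\in\Gamma$ we observe
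$$m_e(k)=\mathbf 1\{\sigma_e=k\}+\xi_e(k)/\sqrt{Q\Delta},$$
where the $\xi_e(k)$ are independent standard Gaussians.

For $Q=2$ this is the protocol of Ref. [3]. For $\Gamma=\mathbb Z_Q$ it gives the Gaussian replica theory of Ref. [5]. For $\Gamma=\mathbb Z_2\times\mathbb Z_2$ it is the protocol of Ref. [3] applied to the three bond energies of two coupled Ising models.

At the higher Nishimori critical point, $Q\beta=Q\Delta=K:=\log(1+\sqrt Q)$. Put $J_e(k)=K\mathbf 1\{k=0\}+Km_e(k)$. The conditioned state has partition function
$$Z(J)=\sum_\sigma e^{\sum_eJ_e(\sigma_e)}.$$

For a nontrivial character $\chi$ of $\Gamma$, define
$$f=\langle\chi(\sigma_x-\sigma_y)\rangle_{\vec m},\qquad \mu=Z(J^\eta)/Z(J).$$
Here $J^\eta_e(k)=J_e(k+\eta_e)$. The shift $\eta$ is a fixed nonzero element of $\Gamma$, signed by orientation, on the bonds crossed by a dual path between faces adjacent to $x$ and $y$. It vanishes elsewhere.

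### B. Facts about the unmeasured model

Let $\phi$ be the critical random-cluster measure with cluster weight $Q$, on bond configurations $\omega$. Its parameter is $p_c=1-e^{-K}$. We use the FKG inequality, the domain Markov property, and monotonicity in boundary conditions and bond parameters.

Let $h(\ell)$ be the difference between the wired and free probabilities that a bond at the center of $\Lambda_\ell$ is open. Put $h(0)=1$ and $\Phi(\ell)=\ell^2h(\ell)$.

**(F1) Crossings and mixing** [8,9]. Crossings of rectangles and circuits in annuli of fixed shape have probability bounded away from $0$ and $1$, uniformly in boundary conditions at a proportional distance. Given any configuration outside $\Lambda_b\setminus\Lambda_a$, this annulus has an open, or a dual-open, crossing with probability at most $C(a/b)^c$. Changing the configuration outside $\Lambda_{2\ell}$ changes probabilities of events in $\Lambda_\ell$ by at most a factor $C_0$.

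**(F2) Near-critical decay** [9]. For each $s>0$ there are $c,C$ with the following property. If $p\ge p_c+s/\Phi(\ell)$ and $m\ge2$, then under the free measure on $\Lambda_{2m\ell}$ a dual-open path joins $\Lambda_\ell$ to $\partial\Lambda_{m\ell}$ with probability at most $Ce^{-cm}$. This combines two results of Ref. [9]: the relation $\Phi(L(p))\asymp1/(p-p_c)$ for the characteristic length $L(p)$, and exponential decay beyond $L(p)$.

**(F3) Ising energy correlations.** For $Q=2$ one has $h(\ell)\asymp1/\ell$ [10]. In the full plane, bonds are open with probability $1/2$, and bond covariances at distance $d$ are $O(d^{-2})$ [11].

Now take lattice domains of mesh $\delta$ with plus boundary conditions that converge, in the Carathéodory sense, to a bounded simply connected domain. For a bond $uv$ near a point $z\neq x$, in $\pm1$ notation [12],
$$
\frac1\delta\left(\frac{\langle\sigma_x\sigma_u\sigma_v\rangle^+}{\langle\sigma_x\rangle^+}-\frac1{\sqrt2}\right)\longrightarrow
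c_0\,\frac{|\psi'(z)|}{|\psi(z)|}\,\frac{1+|\psi(z)|^2}{1-|\psi(z)|^2}.\tag{2}
$$
Here $c_0>0$, and $\psi$ maps the domain conformally onto the unit disc with $\psi(x)=0$.

For the Potts models we use the following hypothesis in place of (F3).

**(H)** *There are $\iota_0<1$ and $c>0$ such that $h(L)/h(\ell)\ge c(\ell/L)^{\iota_0}$ for all $1\le\ell\le L$.*

The decay exponent $\iota$ of $h$ is the energy exponent, and $\iota<1$ corresponds to a positive specific heat exponent [9]. For $Q=4$, Ref. [13] obtains $\iota=1/2$. For $Q=3$, Ref. [14] derives $\iota=4/5$, uniformly in the inner scale, from convergence to the conformal loop ensemble. We use these works only through (H).

## III. A Ferromagnet Hidden in the Bond Moduli

Define the modulus of a bond by $W_e=\sum_kJ_e(k)^2$. It is gauge invariant.

**Proposition 1.** *There are laws $\nu_0,\nu_*$ on $[0,\infty)$ with exponential tails, $\nu_*$ having the larger mean, such that the following holds. Sample $\omega$ from $\phi$. Then sample the $W_e$ independently, from $\nu_0$ on closed bonds and from $\nu_*$ on open bonds. For every function $\Psi\ge0$,*
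$$
\overline{\Psi(W)}=\mathbb E\,\Psi,\qquad
\overline{|f|^2\,\Psi(W)}=\mathbb E[\Psi;\,x\leftrightarrow y],\qquad
\overline{\mu\,\Psi(W)}=\mathbb E[\Psi;\,\mathcal U].\tag{3}
$$
*Here $\mathbb E$ refers to $(\omega,W)$, and $\mathcal U$ is the event that no open circuit separates the two faces.*

*Proof.* Let $g$ be the centered Gaussian measure of variance $K$ in every coordinate. Given $\sigma$, the variable $J_e(k)$ has variance $K$ and mean $K(\mathbf 1\{k=0\}+\mathbf 1\{k=\sigma_e\})$. Expanding the square cancels the prior weight, so the law of $J$ is proportional to
$$g(dJ)\,e^{\sum_eJ_e(0)}Z(J).$$

Average over the gauge shifts $J_e(k)\mapsto J_e(k+s_e)$, with $s$ a spin configuration, as in Refs. [3,15]. Gauge-invariant functions, including $W$, $|f|$ and $\mu$, are then averaged with weight
$$g(dJ)\,Z(J)^2.\tag{4}$$

On one bond, the image of $g(dJ_e)\,e^{J_e(k)+J_e(k')}$ under $J_e\mapsto W_e$ is $e^K\nu_0$ if $k\ne k'$ and $e^{2K}\nu_1$ if $k=k'$. Here $\nu_0$ and $\nu_1$ are scaled noncentral $\chi^2$ laws whose means differ by $2K^2$, with $\nu_1$ the larger.

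The average of $e^{J_e\cdot v}$ over a centered sphere increases with $|v|$. In the two cases $|v|^2$ equals $2$ and $4$. Hence $e^K\nu_1\ge\nu_0$ as measures, and
$$e^K\nu_1=\nu_0+\sqrt Q\,\nu_*$$
defines a probability measure $\nu_*$ with the stated properties.

Write $Z^2$ as a sum over two configurations $\sigma,\sigma'$. Up to a constant, each bond contributes
$$\nu_0+\sqrt Q\,\mathbf 1\{\sigma_e=\sigma'_e\}\,\nu_* .$$
Expand the product in the manner of Edwards and Sokal [16], calling a bond open when the second term is chosen. The difference $\sigma-\sigma'$ must be constant on open clusters. Summing over it gives the weights of $\phi$ and the first identity.

For $Z^2|f|^2$ the sum also contains $\chi(\sigma_x-\sigma'_x)\,\overline{\chi(\sigma_y-\sigma'_y)}$, where this bar is complex conjugation. This factor averages to $\mathbf 1\{x\leftrightarrow y\}$.

For $Z^2\mu$ the constraint on open bonds becomes $\sigma_e-\sigma'_e=\eta_e$. It is solvable exactly on $\mathcal U$, and then has the same number of solutions as before. ∎

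Put $G_W=\mathbb P(x\leftrightarrow y\mid W)$. This is the correlation function of a ferromagnet with random couplings. Conditional Jensen gives
$$
\overline{|f|^q}\ge\mathbb E\,G_W^{q/2}\quad(q\ge2),\qquad \overline{|f|}\le\mathbb E\,G_W^{1/2}.\tag{5}
$$

Shifting $J$ by $\eta$ in Eq. (4) also gives the reflection identity of Ref. [3], which follows Merz and Chalker [17]:
$$\overline{\mu_\eta^{\,q}}=\overline{\mu_{-\eta}^{\,2-q}}.\tag{6}$$

## IV. Bounds on the Moments

Throughout this section, either $Q=2$, or $Q\in\{3,4\}$ and (H) holds. In both cases $\Phi(\ell)\ge c\ell$ and $\Phi(2\ell)\asymp\Phi(\ell)$.

### A. Rare records that order every scale

Let $n\ge64$ and $a<b$ be powers of two, with $a\ge2n\ell_0$. Here $\ell_0$ is a large fixed power of two. Put $N=\log_2(b/a)$.

For dyadic $\rho$, the annulus
$$A_\rho=x+\big([-2\rho,2\rho)^2\setminus[-\rho,\rho)^2\big)$$
splits into $12n^2$ squares of side $\rho/n$. Assign each bond to its lower or left endpoint. Define
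$$
S=\sum_{a/2\le\rho\le b}\ \sum_{e\in A_\rho}\frac{W_e}{\Phi(\rho/n)},\qquad T=\frac{e^S}{\mathbb E\,e^S}.\tag{7}
$$

Reweighting by $T$ turns $\phi$ into a random-cluster measure $\phi_S$ with bond-dependent parameters. A term $\theta W_e$ in $S$ multiplies the weight of an open bond by
$$\frac{\int e^{\theta W}d\nu_*}{\int e^{\theta W}d\nu_0}.$$
Since $\nu_*$ has the larger mean, $p_e\ge p_c+c\theta$ once $\ell_0$ is large. The correlation length in $A_\rho$ thus becomes of order $\rho/n$.

The next lemma, proved in App. A, bounds the cost of this reweighting.

**Lemma 1.** *Given any configuration of $\omega$ outside the annuli in Eq.* (7),
$$\mathbb E[T^2\mid\cdot\,]\le\exp(Cn^2N\kappa),$$
*where $\kappa=1$ under* (H) *and $\kappa=\log^4b$ for $Q=2$. The same bound holds when $S$ is a sum of two such terms with disjoint supports.*

For dyadic $\rho$ with $a\le\rho\le b/2$, let $D_\rho$ be the event that a dual-open path starts in $\Lambda_{2\rho}\setminus\Lambda_\rho$ and has diameter at least $\rho/8$. This event is decreasing and depends only on $A_{\rho/2}\cup A_\rho\cup A_{2\rho}$.

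**Lemma 2.** *Given any configuration outside these three annuli,*
$$\phi_S(D_\rho\mid\cdot\,)\le\varepsilon_n:=Cn^2e^{-cn}.$$

*Proof.* Put $\ell=\rho/n$ and cover $\Lambda_{2\rho}\setminus\Lambda_\rho$ by $Cn^2$ boxes $\Lambda_\ell(u)$ centered in it. On $D_\rho$, one of them is dual-connected to $\partial\Lambda_{\rho/32}(u)$. The box $\Lambda_{\rho/16}(u)$ lies in the three annuli, where $p_e\ge p_c+c/\Phi(\ell)$. The conditional law there dominates the free measure with that parameter. Apply (F2) with $m=n/32$. ∎

Let $\mathcal G$ be the increasing event that no $D_\rho$ occurs. By planar duality, on $\mathcal G$ each annulus $\Lambda_{2\rho}\setminus\Lambda_\rho$ with $a\le\rho\le b/2$ contains an open circuit around $x$, and an open path joins $\Lambda_a$ to $\partial\Lambda_b$. That path connects all the circuits.

### B. High moments: proof of Theorems 1(a) and 2(a)

For $q\ge4$, apply Eq. (5), then Cauchy–Schwarz, then Jensen under the reweighted law:
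$$
\overline{|f|^q}\ \ge\ \frac{\big(\mathbb E[T\,G_W^{q/4}]\big)^2}{\mathbb E\,T^2}\ \ge\ \frac{\phi_S(x\leftrightarrow y)^{q/2}}{\mathbb E\,T^2}.\tag{8}
$$

Choose $n\asymp\log q$ so that $q\varepsilon_n\le1$. Take $a=2n\ell_0$, and let $b$ be the largest power of two not exceeding $r/8$. If $b\le a$, then $r\le C\log q$, and the claim follows from $\overline{|f|^q}\ge G^{q/2}\ge c^{rq}$.

Otherwise let $S$ be the sum of Eq. (7) and its translate centered at $y$. The supports are disjoint. The following increasing events together imply $x\leftrightarrow y$:

1. The event $\mathcal G$ occurs around both $x$ and $y$.
2. A straight open segment of length $2a$ starts at each of $x$ and $y$.
3. An open path joins $\Lambda_{b/2}(x)$ to $\Lambda_{b/2}(y)$.

The third has probability at least $c$, by (F1) and monotonicity. FKG and Lemma 2 therefore give
$$\phi_S(x\leftrightarrow y)\ge c^{4a+1}(1-\varepsilon_n)^{2N}.$$

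The numerator in Eq. (8) is thus at least $\exp(-Cq\log q-C\log r)$. By Lemma 1, the denominator is at most $\exp(C\kappa\log^2q\,\log r)$. This proves both statements. ∎

### C. All orders: proof of Theorems 1(b) and 2(b)

It suffices to prove
$$\overline{|f|}\le G^{1/2}e^{-V},\tag{9}$$
with $V=c\log r$ for Potts and $V=c\log\log r$ for Ising. Indeed, the function $q\mapsto\log(\overline{|f|^q}/G^{q/2})$ is convex. It is at most $0$ as $q\downarrow0$, at most $-V$ at $q=1$, and equal to $0$ at $q=2$. Hence it is at least $V(q-2)$ for $q\ge2$, and at most $-V\min(q,2-q)$ for $q\le2$.

To prove Eq. (9), we show that the moduli at each scale carry information about the event $x\leftrightarrow y$.

Take large radii $a_k<b_k<B_k$, ordered from the outside inward, with
$$B_1<r,\qquad 4b_k\le B_k,\qquad B_{k+1}\le a_k,$$
and with $b_k/a_k$ bounded. Let $\mathcal F_k$ be generated by $\omega$ outside $\Lambda_{B_k}$.

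**Lemma 3.** *Suppose $Y_k$ is a function of the moduli in $\Lambda_{b_k}\setminus\Lambda_{a_k}$. Suppose also that, for some numbers $u_k$ and $v_k$,*

*(i) $\mathbb E[Y_k\mid\mathcal F_k]\le u_k$ and $\mathbb E[Y_k\mid\mathcal F_k,\,x\leftrightarrow y]\ge u_k+1$;*

*(ii) $\mathbb E[Y_k^2\mid\cdot\,]\le v_k$ given any configuration of $\omega$ outside that annulus.*

*Then Eq.* (9) *holds with $V=c\sum_k1/v_k$.*

*Proof.* We first extend (ii) to the law conditioned on $x\leftrightarrow y$. Condition on $\mathcal F_k$ and let
$$\mathcal I=\{x\leftrightarrow\partial\Lambda_{a_k}\}\cap\{y\leftrightarrow\partial\Lambda_{b_k}\}.$$
This increasing event contains $\{x\leftrightarrow y\}$ and is determined outside the annulus.

Add open circuits in $\Lambda_{a_k}\setminus\Lambda_{a_k/2}$ and $\Lambda_{2b_k}\setminus\Lambda_{b_k}$, together with an open path crossing both annuli. With $\mathcal I$ these force $x\leftrightarrow y$. By FKG and (F1), $\phi(x\leftrightarrow y\mid\mathcal F_k)\ge c\,\phi(\mathcal I\mid\mathcal F_k)$. Hence
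$$\mathbb E[Y_k^2\mid\mathcal F_k,\,x\leftrightarrow y]\le Cv_k.$$

Let $P$ and $P'$ be the laws of $W$ without and with conditioning on $x\leftrightarrow y$. Since $dP'/dP=G_W/G$, Eq. (5) gives
$$\overline{|f|}\le G^{1/2}\int\sqrt{dP\,dP'}.$$
This Hellinger affinity can only increase when we pass to the laws of $(Y_1,Y_2,\dots)$.

Fix values of $Y_1,\dots,Y_{k-1}$, and let $P_k,P'_k$ be the two conditional laws of $Y_k$. Each is a mixture of the corresponding laws given $\mathcal F_k$. Their means therefore differ by at least $1$, and their second moments are at most $Cv_k$. By Cauchy–Schwarz,
$$
1\le\int Y_k^2\big(\sqrt{dP_k}+\sqrt{dP_k'}\big)^2\int\big(\sqrt{dP_k}-\sqrt{dP_k'}\big)^2\le Cv_k\Big(1-\int\sqrt{dP_k\,dP'_k}\Big).
$$
Each conditional affinity is thus at most $e^{-c/v_k}$. Integrating out the $Y_k$ in reverse order multiplies these bounds. ∎

**Potts tests.** We take $Y_k$ to be the density $T$ of Eq. (7), with $N$ and $n$ fixed. The radii are $(a_k,b_k,B_k)=(a/4,\,4b,\,16b)$. Condition (ii) holds with constant $v_k$ by Lemma 1. By (F1),
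$$C_0^{-1}\le\mathbb E[T\mid\mathcal F_k]\le C_0 .$$

Choose $N$ so large that, under $\phi$ and given anything outside it, $\Lambda_{b/2}\setminus\Lambda_{2a}$ is crossed with probability at most $\zeta:=1/(2C_0(C_0+1))$. Then choose $n$ so that $N\varepsilon_n\le1/2$. Put
$$\mathcal I'=\{x\leftrightarrow\partial\Lambda_{2a}\}\cap\{y\leftrightarrow\partial\Lambda_{b/2}\}.$$

A connection requires both $\mathcal I'$ and such a crossing, so
$$\phi(x\leftrightarrow y\mid\mathcal F_k)\le\zeta\,\phi(\mathcal I'\mid\mathcal F_k).$$
Conversely, $\mathcal I'\cap\mathcal G$ implies a connection. FKG, monotonicity and Lemma 2 give
$$\phi_S(x\leftrightarrow y\mid\mathcal F_k)\ge\tfrac12\,\phi(\mathcal I'\mid\mathcal F_k).$$
Therefore
$$
\mathbb E[T\mid\mathcal F_k,\,x\leftrightarrow y]=\mathbb E[T\mid\mathcal F_k]\;\frac{\phi_S(x\leftrightarrow y\mid\mathcal F_k)}{\phi(x\leftrightarrow y\mid\mathcal F_k)}\ge C_0+1 .
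$$
Condition (i) holds with $u_k=C_0$. There is room for $c\log r$ such annuli, which proves Theorem 1(b).

**Ising tests.** In App. B we verify (i) and (ii) with $v_k\le C\log b_k$, along a geometric sequence of scales. Then $\sum_k1/v_k\ge c\log\log r$, which proves Theorem 2(b). ∎

### D. Dual spin correlation functions: proof of Theorem 1(c)

Put $s=q-2\ge0$. Negative powers are convex, so Eqs. (3) and (6) and the argument for Eq. (8) give
$$\overline{\mu^q}\ \ge\ \mathbb E\big[\mathbb P(\mathcal U\mid W)^{-s}\big]\ \ge\ \frac{\phi_S(\mathcal U)^{-s}}{\mathbb E\,T^2}.\tag{10}$$

For bounded $s$, take $S=0$. Then $\phi(\mathcal U)\le Cr^{-c}$ by (F1), which suffices.

For large $s$, use Eq. (7) with $a=2n\ell_0$ and $b$ as in Sec. IV B. Values of $r$ with $b\le a$ are absorbed into $c_q$. The event $\mathcal U$ forces every $D_\rho$. Applying Lemma 2 at every third scale gives, for large $n$,
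$$\phi_S(\mathcal U)\le e^{-c_1n\lfloor N/3\rfloor}.$$

By Lemma 1, the logarithm of the right side of Eq. (10) is at least
$$N\big(c_1ns/3-Cn^2\big)-c_1ns.$$
Take $n$ to be the largest power of two below $c_1s/(6C)$. The coefficient of $N$ is then at least $cs^2$. Since $N=\log_2r-O_q(1)$, the claim follows. ∎

## V. Binary Measurements

We prove Theorem 3 by replacing the measurement on one bond at a time, as in the information-percolation method [18]. The replacement is one of the protocols with enlarged replica symmetry [4], chosen to match three moments.

Weaker binary measurements can be simulated by adding noise, which cannot increase $\overline{\langle\sigma_A\rangle_{\vec m}^2}$. We may therefore take $\gamma^2=t/(1+t-t^2)$.

Define
$$Z_A(z)=\sum_\sigma\sigma_A\prod_{\langle ij\rangle}(1+z_{ij}\sigma_i\sigma_j),\qquad Z=Z_\emptyset .$$
Let $\lambda$ put mass $(1\pm\gamma t)/2$ on $z_\pm=(t\pm\gamma)/(1\pm\gamma t)$. Bayes' rule gives
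$$\overline{\langle\sigma_A\rangle_{\vec m}^2}=\frac1{Z(t,\dots,t)}\int\frac{Z_A(z)^2}{Z(z)}\prod_e\lambda(dz_e).\tag{11}$$

The mean of $\lambda$ is $t$. Its second moment is
$$\frac{t^2+\gamma^2-2\gamma^2t^2}{1-\gamma^2t^2}.$$
This increases strictly with $\gamma$ and equals $t$ at our value. That proves the single-bond statement.

At our value, $\alpha:=z_++z_-=2t/(1+t)$, and $z^2=\alpha z+t(1-\alpha)$ on the support of $\lambda$. The third moment is therefore $tz_0^2$, where
$$z_0^2=t+\alpha(1-t)\in(t,1).$$

Let $\lambda_0$ be the symmetric probability measure on $\{0,\pm z_0\}$ with second moment $t$. Then $\lambda'=(1+z)\lambda_0$ is a probability measure with the same first three moments as $\lambda$.

As a function of one $z_e\in(-1,1)$, the integrand in Eq. (11) is a positive multiple of $(v+wz)^2/(1+uz)$, with $|u|\le1$. The fourth derivative of this expression is
$$\frac{24u^2(w-uv)^2}{(1+uz)^5}\ge0 .$$
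The integrand thus lies above the cubic that matches its values and slopes at $z_\pm$. That cubic has the same integral under $\lambda$ and $\lambda'$. Replacing $\lambda$ by $\lambda'$, bond by bond, can therefore only increase Eq. (11).

After all replacements, gauge averaging turns $\prod_e(1+z_e)$ into $2^{-N_s}Z(z)$, where $N_s$ is the number of sites. The integral becomes
$$2^{-N_s}\int Z_A(z)^2\prod_e\lambda_0(dz_e)=Z_A(t,\dots,t).$$
Dividing by $Z(t,\dots,t)$ gives $\langle\sigma_A\rangle$. ∎

## VI. Discussion and Outlook

The orders of growth in Theorem 1 come from one balance. Imposing a correlation length $\rho/n$ at distance $\rho$ costs a factor $e^{-Cn^2}$ in probability per scale. It suppresses domain walls by $e^{-cn}$ per scale. Spin moments call for $n\asymp\log q$, while dual moments call for $n\asymp q$. This suggests that $\log^2q$ and $-q^2$ are the true orders, but we have not proved matching bounds in the other direction.

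For the 2D Ising model the cost per scale grows logarithmically, and the moduli yield only logarithmic gains at fixed $q$. An unconditional gap in the Ising exponents remains open. It will probably require statistics that see the frustration.

Proposition 1 has the same form for spin correlations on any graph. The 3D Ising model is believed to have a positive specific heat exponent, so we expect its higher Nishimori point to behave like the Potts case. The crossing estimates needed for a proof are not available there.

## Appendix A: Derivation of the Cost Bound

We prove Lemma 1. For a square $B$ of dyadic side $\ell$, let $E_B=\sum_{e\in B}\omega_e$.

Given any configuration outside $B$, the probability that a bond is open lies between its free and wired values in the largest box around it inside $B$. All conditional means of $E_B$ therefore lie in one interval, of length at most
$$w(\ell):=C\ell\sum_{d=0}^{\ell}h(d).$$

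Call a centered variable $v$-sub-Gaussian if its Laplace transform at every real $s$ is at most $e^{s^2v^2/2}$. Let $v(\ell)$ be the smallest $v$ for which $E_B$, minus its conditional mean, is $v$-sub-Gaussian under every outside configuration.

Split a square of side $2\ell$ into four squares $B_1,\dots,B_4$, and reveal them in order. Given the past, $E_{B_i}$ fluctuates for two reasons:

- Given all bonds outside $B_i$, it is $v(\ell)$-sub-Gaussian about its conditional mean.
- That mean depends on the unrevealed squares, but stays in an interval of length $w(\ell)$.

By Hoeffding's lemma, $E_{B_i}$ minus its mean given the past is $\sqrt{v(\ell)^2+w(\ell)^2}$-sub-Gaussian. The sum of these four martingale differences has twice that constant.

The sum of the four means given the past stays in an interval of length $4w(\ell)$. After centering, it is $2w(\ell)$-sub-Gaussian. Sub-Gaussian constants add, by Hölder's inequality, so
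$$v(2\ell)\le2v(\ell)+4w(\ell).$$
Iterating from $v(1)\le C$ gives
$$v(\ell)+w(\ell)\le C\ell\sum_{j\le\ell,\ j\text{ dyadic}}\ \sum_{d=0}^jh(d).$$

Under (H), $h(d)\le Ch(\ell)(\ell/d)^{\iota_0}$ for $1\le d\le\ell$, so the right side is at most $C\Phi(\ell)$. For $Q=2$ it is at most $C\ell\log^2\ell$, and $\Phi(\ell)\asymp\ell$.

Now $T\le e^{S-\mathbb ES}$ by Jensen's inequality. Write $S=\sum_e\theta_eW_e$. Given $\omega$, the $W_e$ are independent with exponential tails, and their means are $\text{const}+c_2\,\omega_e$. For large $\ell_0$ it follows that
$$\mathbb E\big[e^{2(S-\mathbb ES)}\mid\omega\big]\le\exp\Big(2c_2\sum_e\theta_e(\omega_e-\mathbb E\,\omega_e)+C\sum_e\theta_e^2\Big).$$

The support of $S$ consists of at most $Cn^2N$ disjoint squares. On a square of side $\ell$ we have $\theta_e=1/\Phi(\ell)$. Integrate out the squares one at a time. Whatever the configuration outside it, each contributes at most
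$$\exp\Big(C\frac{w(\ell)}{\Phi(\ell)}+C\frac{v(\ell)^2+\ell^2}{\Phi(\ell)^2}\Big)\le e^{C\kappa}.$$
The argument is unchanged for two disjoint supports. ∎

## Appendix B: The Tests for the Ising Model

Let $\rho$ be large and put $B=x+[2\rho,3\rho)\times[0,\rho)$. Take
$$(a_k,b_k,B_k)=(\rho,\,4\rho,\,M^2\rho),$$
where $M$ is a large constant. With $\bar W$ the full-plane mean of $W_e$, define
$$Y=\frac{A}{\rho}\sum_{e\in B}(W_e-\bar W).$$
The constant $A$ is chosen below.

By (F3), the full-plane second moment of $Y$ is at most $CA^2\log\rho$. The concentric double of $B$ lies in $\Lambda_{4\rho}\setminus\Lambda_\rho$, so the mixing bound in (F1) gives condition (ii).

For condition (i), fix $e\in B$. Without conditioning on the connection,
$$\mathbb E[\omega_e\mid\mathcal F_k]\le\tfrac12+h(M^2\rho/2)\le\tfrac12+\frac{C}{M^2\rho}.\tag{B1}$$

Now condition also on $x\leftrightarrow y$. By FKG and (F1), for large $M$ there is an open circuit around $x$ in $\Lambda_{M^2\rho/2}\setminus\Lambda_{M\rho}$ with probability at least $1/2$.

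**If such a circuit exists,** reveal the outermost one and everything outside it. Inside we have the wired measure, conditioned on $x$ being connected to the boundary. By the Edwards–Sokal coupling, the mean of $\omega_e$ for $e=uv$ is
$$\frac{p_c}2\Big(1+\frac{\langle\sigma_x\sigma_u\sigma_v\rangle^+}{\langle\sigma_x\rangle^+}\Big),\qquad\text{where}\quad\frac{p_c}2\Big(1+\frac1{\sqrt2}\Big)=\frac12 .$$

After rescaling by $\rho$, the possible domains lie between $\Lambda_M$ and $\Lambda_{M^2}$. They form a precompact family in the Carathéodory topology. For $M\ge8$, Koebe's distortion theorem gives
$$\frac{|\psi'(z)|}{|\psi(z)|}\ge\frac1{3|z-x|}$$
for $z$ in the rescaled $B$. Apply Eq. (2) along convergent subsequences of domains and points. It shows that the mean of $\omega_e$ is at least $\frac12+c/\rho$, uniformly over domains and over $e\in B$, once $\rho\ge\rho_0(M)$. The constant $c$ does not depend on $M$.

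**If no such circuit exists,** reveal all bonds outside $\Lambda_{M\rho}$. The connection event is increasing. By FKG, the mean of $\omega_e$ is at least $\frac12-h(M\rho/2)$.

Combining the two cases,
$$\mathbb E[\omega_e\mid\mathcal F_k,\,x\leftrightarrow y]\ge\frac12+\frac c{2\rho}-\frac C{M\rho}.\tag{B2}$$

Fix $M$ so large that the right side of (B2) exceeds that of (B1) by at least $c/(4\rho)$. The square $B$ has $2\rho^2$ bonds, and the mean of $W_e$ given $\omega$ is an increasing affine function of $\omega_e$. A sufficiently large constant $A$ therefore gives condition (i). Taking successive values of $\rho$ in the ratio $M^2$ completes the construction. ∎
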